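\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the number of restarts needed to accelerate\\ the proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the residual of the proximal point algorithm (PPA) for a maximally monotone operator $T$. For steps $a_1,\dots,a_N$, put $A=\sum_k a_k$ and $B=(\sum_k a_k^2)^{1/2}$. The PPA has residual $O(1/B)$, whereas the Contracting PPA of Zhang, Li and Xia, which averages at every step, has residual $O(1/A)$. We determine what can be gained by averaging only a few times. First, we find the sharp asymptotic residual of the ergodic average. It is no better in order than that of the last iterate, yet one restart from this average gives the rate $O(1/\sqrt{AB})$, which is $O(N^{-3/4})$ for constant steps. Second, for nondecreasing steps, $K$ restarts give the rate $O\big(A^{-1}(A/B)^{2^{-K}}\big)$. This bound tolerates relative errors, so it also holds for the extragradient method. Third, no deterministic choice of $K$ restarts and of an output does better for the PPA, up to an absolute constant. For constant steps the optimal exponents are therefore $1/2,\,3/4,\,7/8,\dots$, and $\log_2\log_2N+O(1)$ restarts are necessary and sufficient for the rate $O(1/N)$.
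\end{abstract}

\section{Introduction}
Throughout, $\HH$ is a real Hilbert space and $T:\HH\rightrightarrows\HH$ is maximally monotone. The problem is to
\begin{equation}\label{P}
\text{find } x\in\HH \text{ such that } 0\in Tx,
\end{equation}
and we assume that some solution $x_*$ lies within distance $R$ of the initial point $x_0$. For $\lambda>0$ we write $J_{\lambda T}=(I+\lambda T)^{-1}$ for the resolvent and $T_\lambda=(I-J_{\lambda T})/\lambda$ for the Yosida regularization. The maps $T_\lambda$ are exactly the $\lambda$-cocoercive maps on $\HH$, and $(T_\lambda)_a=T_{\lambda+a}$; see \cite{BC}. We measure accuracy by the residual $\|T_\lambda(x)\|$.

The proximal point algorithm (PPA) \cite{Roc} for a maximally monotone operator $F$ is
\begin{equation}\label{PPA}
x_k=J_{a_kF}(x_{k-1}),\qquad g_k:=\frac{x_{k-1}-x_k}{a_k}\in Fx_k,\qquad k=1,\dots,N.
\end{equation}
The classical choice is $F=T$. Zhang, Li and Xia \cite{ZLX} take $F=T_\lambda$, in which case $g_k=T_\lambda(x_k)$. Rates will be expressed through
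\[
A_k=\sum_{i=1}^ka_i,\qquad A=A_N,\qquad B=\Big(\sum_{i=1}^Na_i^2\Big)^{1/2}\le A .
\]

\subsection{Prior works}
The last iterate of \eqref{PPA} satisfies $\|g_N\|\le R/B$. This goes back to Br\'ezis and Lions \cite{BL}, and Gu and Yang \cite{GY} found the exact constant for equal steps. For $F=T_\lambda$, it is shown in \cite{ZLX} that the ergodic average
\begin{equation}\label{erg}
\widetilde x_N=\frac1A\sum_{k=1}^Na_kx_k
\end{equation}
has the better rate $O(1/A)$ for a gap function. To obtain $O(1/A)$ for the residual as well, that paper moves the averaging inside the iteration. Up to initialization, the exact form of its method is
\begin{equation}\tag{Contracting PPA}
x_k=J_{a_kF}\Big(\frac{a_k}{A_k}x_0+\frac{A_{k-1}}{A_k}x_{k-1}\Big).
\end{equation}
Jiang and Yoon \cite[Proposition 3.1]{JY} give the explicit residual bound $2R/A$ for this scheme. For equal steps it is a Halpern iteration, as is Kim's accelerated PPA \cite{Kim,Lie}, and Park and Ryu \cite{PR} proved that the rate $1/N$ is optimal. Anchoring accelerates the extragradient method in the same way \cite{YR}. All these methods alter the argument of \emph{every} step.

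If $T$ is affine, no step needs to be altered, because $T_\lambda(\widetilde x_N)=(x_0-x_N)/A$. The same telescoping argument is applied to reflected resolvents in \cite[Theorem 3.1]{JSY}; it exchanges the operator with the average, and so requires affinity. For nonlinear maps, the classical estimate behind Baillon's ergodic theorem \cite{Bai} gives only $O(1/\sqrt N)$. Restarting from the average is standard in first-order linear programming solvers, where it gives linear convergence under a sharpness assumption \cite{AHLL}.

This leaves a natural question between the two schemes of \cite{ZLX}. The ergodic PPA averages once and the Contracting PPA averages $N$ times. \emph{How many times must one interrupt the PPA in order to accelerate it?} We have not found this question in the literature. We formalize it as follows.

\begin{definition}\label{def}
A \emph{PPA with $K$ restarts} sets $y_0=x_0$ and computes $x_k=J_{a_kF}(y_{k-1})$ for $k=1,\dots,N$. After each step $k<N$ it either continues with $y_k=x_k$ or, at most $K$ times in all, restarts from a point $y_k$ of its choice. It then returns a point $\widehat x$. The restart times, the restart points and $\widehat x$ are arbitrary deterministic functions of the iterates observed so far. The runs separated by the restarts are called \emph{epochs}.
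\end{definition}

Table \ref{tab} places our answer among the known rates.

\begin{table}[ht]
\caption{Worst-case order of $\|T_\lambda(\cdot)\|$ after $N$ steps, with $R=1$}\label{tab}
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}\hline
 & Restarts & Rate & Rate for $a_k=k^{p-1}$, $p\ge1$\\\hline
PPA, last iterate \cite{BL,ZLX} & $0$ & $1/B$ & $N^{-p+1/2}$\\
PPA, ergodic average (Theorem \ref{T1}) & $0$ & $1/\sqrt{\lambda A}$ & $N^{-p/2}$\\
PPA restarted once {\bf(this paper)} & $1$ & $1/\sqrt{AB}$ & $N^{-p+1/4}$\\
Restarted PPA {\bf(this paper)} & $K$ & $A^{-1}(A/B)^{2^{-K}}$ & $N^{-p+2^{-K-1}}$\\
Contracting PPA \cite{ZLX,JY} & $N-1$ & $1/A$ & $N^{-p}$\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item In Section 2 we show that the worst-case residual of the ergodic average is asymptotic to $\sqrt2R/\sqrt{\lambda A}$ (Theorem \ref{T1}). So averaging at the end does not accelerate the PPA. Averaging once in the middle does, and it needs no tuning and no error bound (Theorem \ref{T2}).

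\item In Section 3 we introduce the {\bf Restarted PPA}. For nondecreasing steps and $K$ restarts, its residual is at most an absolute constant times
\begin{equation}\label{rate}
\frac RA\Big(\frac AB\Big)^{2^{-K}}
\end{equation}
(Theorem \ref{T3}). This is the rate of the PPA for $K=0$, and it tends to the rate of the Contracting PPA as $K\to\infty$.

\item In Section 4 we prove that \eqref{rate} is also a lower bound for every PPA with $K$ restarts, with a constant independent of $K$, $N$ and the steps (Theorem \ref{T4}). Hence $\log_2\log_2(A/B)+O(1)$ restarts are necessary and sufficient for full acceleration (Corollary \ref{cor}). The hard operators are necessarily nonlinear.
\end{itemize}

Several tools are borrowed. The upper bounds use the transportation formula \cite{BSS} and the Br\o ndsted--Rockafellar property \cite{BS} of enlargements, together with the error criterion and ergodic estimates of the hybrid proximal extragradient method \cite{SS,MS}. Theorem \ref{T2} is in the spirit of Nesterov's two-phase method for making gradients small \cite{Nes}. The lower bound uses a resisting oracle \cite{NY}. A similar $\log\log$ law for the number of rounds is known in the unrelated setting of batched bandits \cite{PRCS}.

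\section{Ergodic PPA and a single restart}
Take finitely many pairs $(x_i,g_i)$ with $g_i\in Fx_i$, and weights $\pi_i\ge0$ with sum $1$. Their \emph{averaged triple} $(\bar x,\bar g,\varepsilon)$ is
\[
\bar x=\sum_i\pi_ix_i,\qquad \bar g=\sum_i\pi_ig_i,\qquad
\varepsilon=\sum_i\pi_i\ip{x_i-\bar x}{g_i-\bar g}.
\]
Monotonicity gives $\varepsilon=\frac12\sum_{i,j}\pi_i\pi_j\ip{x_i-x_j}{g_i-g_j}\ge0$. For all $u,v\in\HH$,
\begin{equation}\label{transport}
\sum_i\pi_i\ip{x_i-u}{g_i-v}=\varepsilon+\ip{\bar x-u}{\bar g-v},
\end{equation}
and the left side is nonnegative when $v\in Fu$. The \emph{ergodic triple} of a run is the one whose weights are proportional to the steps $a_k$.

We begin with the residual of \eqref{erg}. Part (1) below is the classical argument, and part (2) shows that nothing is lost in it.

\begin{theorem}\label{T1}
Let $\{x_k\}$ be generated by \eqref{PPA} with $F=T_\lambda$.
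\begin{itemize}
\item[\textnormal{(1)}] $\|T_\lambda(\widetilde x_N)\|\le \sqrt2R/\sqrt{\lambda A}+2R/A$.
\item[\textnormal{(2)}] If $\dim\HH\ge2$, $A_k\to\infty$ and $a_k/A_k\to0$, then
$\lim\limits_{N\to\infty}\sqrt{\lambda A_N}\,\sup_T\|T_\lambda(\widetilde x_N)\|=\sqrt2R$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of (1). Let $(\bar x,\bar g,\varepsilon)$ be the ergodic triple and $h=T_\lambda(\bar x)$. Convexity, cocoercivity and \eqref{transport} give
\[
\lambda\|\bar g-h\|^2\le\lambda\sum_k\pi_k\|g_k-h\|^2\le\sum_k\pi_k\ip{x_k-\bar x}{g_k-h}=\varepsilon .
\]
By Lemma \ref{A1} (see Appendix A), $\|\bar g\|\le2R/A$ and $\varepsilon\le2R^2/A$.

\smallskip\noindent Proof of (2). It suffices to treat $\HH=\C$ and $x_0=R=1$. Put $\omega=\sqrt{2/(\lambda A)}$, so that $\omega\to0$ and $\omega A\to\infty$. Let $Tx=-i\omega x+N_C(x)$, where $N_C$ is the normal cone of $C=\{\im x\ge0\}$. The zeros of $T$ form the ray $(-\infty,0]$. With $\zeta=-i\omega/(1-i\lambda\omega)$,
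\begin{equation}\label{half}
T_\lambda(x)=\begin{cases}\zeta x,&\im x+\lambda\omega\re x\ge0,\\ i\,\im x/\lambda,&\text{otherwise.}\end{cases}
\end{equation}
Each $x_k$ is a convex combination of $x_{k-1}$ and $J_{(\lambda+a_k)T}(x_{k-1})$, so all iterates lie in $C$.

Fix $\delta\in(0,1)$ and let $n$ be the last index with $\omega A_n\le\pi-\delta$. The assumptions give $\omega\max_{k\le n}a_k\to0$ and $\omega A_n\to\pi-\delta$. Hence the points $\prod_{j\le k}(1+a_j\zeta)^{-1}$, $k\le n$, equal $e^{i\omega A_k}+o(1)$ uniformly, and their arguments increase from $0$. For large $N$ they all lie in the first region of \eqref{half}, so they are the iterates $x_k$. A Riemann sum now gives
\[
\im\widetilde x_N\ge\frac{1+\cos\delta-o(1)}{\omega A}\ge(1-\delta-o(1))\lambda\omega .
\]
Since $-1$ is a zero of $T$, we have $|x_k+1|\le|x_n+1|\le\delta+o(1)$ for $k\ge n$. As $A_n/A\to0$, it follows that $|\widetilde x_N|\ge1-\delta-o(1)$. In both cases of \eqref{half} we get $|T_\lambda(\widetilde x_N)|\ge(1-\delta-o(1))\omega$. Let $\delta\to0$ and combine with (1).
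\end{proof}

Although the average has a large residual, it is close to a point with a small one. Further PPA steps take advantage of this.

\begin{framed}
\noindent{\bf PPA restarted once.} Given $1\le n<N$, run \eqref{PPA} for $n$ steps, replace $x_n$ by $\widetilde x_n$, and run the remaining $N-n$ steps from there.
\end{framed}

\begin{theorem}\label{T2}
Let $F=T$ or $F=T_\lambda$, and put $B'=(\sum_{k>n}a_k^2)^{1/2}$. The PPA restarted once satisfies
\[
\|g_N\|\le\frac{2R}{A_n}+\frac{2\sqrt2\,R}{\sqrt{A_nB'}} .
\]
In particular, $\|g_N\|\le5R/(a\,n^{3/4})$ if $a_k\equiv a$ and $N=2n$.
\end{theorem}
\begin{proof}
Let $(\bar x,\bar g,\varepsilon)$ be the ergodic triple of the first $n$ steps. Put $u=J_{B'F}(\bar x+B'\bar g)$ and $v=\bar g+(\bar x-u)/B'$, so that $v\in Fu$. Then \eqref{transport} gives $\|\bar x-u\|^2\le B'\varepsilon$. Applying Lemma \ref{A2} to the second epoch, we obtain
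\[
\|g_N\|\le\|v\|+\frac{\|\bar x-u\|}{B'}\le\|\bar g\|+2\sqrt{\varepsilon/B'} .
\]
It remains to insert $\|\bar g\|\le2R/A_n$ and $\varepsilon\le2R^2/A_n$ from Lemma \ref{A1}.
\end{proof}

\section{Restarted PPA: acceleration}
The last proof shows what further restarts should do: they should decrease $\varepsilon$ without increasing $\|\bar g\|$ by much. We achieve this with moving averages whose memory becomes shorter at each restart.

In this section $F$ is any maximally monotone operator with a zero $x_*$ such that $\|x_0-x_*\|\le R$. We allow relative errors as in \cite{SS}. A \emph{step} from $y_{k-1}$ finds $x_k$ and $g_k\in Fx_k$ with
\begin{equation}\label{step}
\|x_k+a_kg_k-y_{k-1}\|\le\tfrac12\|x_k-y_{k-1}\|,\qquad\text{and sets}\quad y_k=y_{k-1}-a_kg_k .
\end{equation}
The error is $e_k=x_k-y_k$, and exact PPA steps have $e_k=0$. The inequality in \eqref{step} reads $2\|e_k\|\le\|e_k-a_kg_k\|$, that is, $\|e_k+\frac13a_kg_k\|\le\frac23a_k\|g_k\|$. Therefore
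\begin{equation}\label{err}
\|e_k\|\le a_k\|g_k\|,\qquad \ip{g_k}{e_k}\le\tfrac13a_k\|g_k\|^2 .
\end{equation}

A \emph{moving average with memory $m>0$} gives the new pair $(x_k,g_k)$ the weight $\beta_k=a_k/(m+a_k)$ and multiplies all earlier weights by $1-\beta_k$. Its averaged triple is updated by
\begin{equation}\label{ema}
\begin{gathered}
\bar x_k=(1-\beta_k)\bar x_{k-1}+\beta_kx_k,\qquad \bar g_k=(1-\beta_k)\bar g_{k-1}+\beta_kg_k,\\
\varepsilon_k=(1-\beta_k)\big(\varepsilon_{k-1}+\beta_k\ip{x_k-\bar x_{k-1}}{g_k-\bar g_{k-1}}\big).
\end{gathered}
\end{equation}

\begin{framed}
\noindent{\bf Restarted PPA.} Given $K\ge1$ and $0<a_1\le\dots\le a_N$ with $B\le A/8$, set
\[
\rho=(A/B)^{2^{-K}},\qquad m_j=\max\big\{7B,\ 4^{-j-2}A\rho^{-2^{j-1}}\big\}\quad(j\ge2),
\]
and let $E$ be the first $j\ge2$ with $m_j=7B$. Divide the steps into $E$ consecutive epochs. Epoch $j<E$ ends as soon as the sum $L_j$ of its steps reaches $2^{-j-2}A$, and epoch $E$ takes the rest.
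\begin{itemize}
\item In epoch $1$, run \eqref{step} from $y_0=x_0$ and pass on the ergodic triple.
\item In epoch $j\ge2$, take the triple $(\bar x,\bar g,\varepsilon)$ passed on and restart from $\bar x-m_j\bar g$. Run \eqref{step}, updating the triple by \eqref{ema} with $m=m_j$. If $j<E$, pass on the triple with the least $\varepsilon$ seen in the epoch, the initial one included.
\end{itemize}
Return the pair $(\widehat x,\widehat g)=(x_k,g_k)$ of the last epoch with the least $\|g_k\|$. If $K=0$ or $B>A/8$, use a single epoch and the same output rule.
\end{framed}

The method does not use $R$, and it stores a bounded number of vectors. Within an epoch, the moving average does not influence the steps. Our analysis rests on the potential function
\begin{equation}\label{pot}
\varTheta_k:=\|\bar g_k\|^2+\frac{2\varepsilon_k}{m}.
\end{equation}

\begin{lemma}\label{L1}
Number the steps of one epoch $1,\dots,n$. Let $(\bar x_0,\bar g_0,\varepsilon_0)$ be an averaged triple, let $y_0=\bar x_0-m\bar g_0$, and apply \eqref{step} and \eqref{ema}. Suppose that $q:=24\sum_{k=1}^na_k^2/m^2<1$. Then, for $0\le t\le n$,
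\begin{equation}\label{epoch}
\varTheta_t+\frac2m\sum_{k=1}^t\beta_k\varepsilon_{k-1}+\frac1{6m^2}\sum_{k=1}^ta_k^2\|g_k\|^2\le\frac{\varTheta_0}{1-q}.
\end{equation}
\end{lemma}
\begin{proof}
The weights satisfy $(1-\beta_k)a_k=m\beta_k$, and hence
\begin{equation}\label{id}
(1-\beta_k)(m\bar g_{k-1}+a_kg_k)=m\bar g_k,\qquad \bar g_k-\bar g_{k-1}=\frac{a_k}m(g_k-\bar g_k).
\end{equation}
Put $\bar e_k=\bar x_k-y_k-m\bar g_k$, so that $\bar e_0=0$. Since $\bar x_k-y_k=(1-\beta_k)(\bar x_{k-1}-y_{k-1}+a_kg_k)+\beta_ke_k$, the first identity in \eqref{id} gives $\bar e_k=(1-\beta_k)\bar e_{k-1}+\beta_ke_k$. Taking norms and summing, with \eqref{err} and $\beta_k\le a_k/m$, we get
\begin{equation}\label{ebar}
\|\bar e_t\|+\sum_{k=1}^t\beta_k\|\bar e_{k-1}\|\le\sum_{k=1}^t\beta_k\|e_k\|\le\frac1m\sum_{k=1}^ta_k^2\|g_k\| .
\end{equation}

Let $\ell_k=\sum_i\pi_i\ip{x_i-y_k}{g_i}$, with the pairs and weights that form the $k$-th triple. By \eqref{transport},
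\[
\ell_k=\varepsilon_k'+m\|\bar g_k\|^2,\qquad\text{where }\ \varepsilon_k':=\varepsilon_k+\ip{\bar e_k}{\bar g_k}.
\]
The update of the weights gives $\ell_k=(1-\beta_k)(\ell_{k-1}+a_k\ip{g_k}{\bar g_{k-1}})+\beta_k\ip{e_k}{g_k}$. By the first identity in \eqref{id}, this is the same as
\[
\varepsilon_k'=(1-\beta_k)\varepsilon_{k-1}'-m\ip{\bar g_k-\bar g_{k-1}}{\bar g_k}+\beta_k\ip{e_k}{g_k}.
\]
Put $M=\max_{0\le k\le n}\|\bar g_k\|$. Multiplying by $2/m$ and using the second identity in \eqref{id}, and then \eqref{err}, we find
\begin{align*}
&\Big(\|\bar g_k\|^2+\frac{2\varepsilon_k'}m\Big)-\Big(\|\bar g_{k-1}\|^2+\frac{2\varepsilon_{k-1}'}m\Big)+\frac{2\beta_k}m\varepsilon_{k-1}'\\
&\qquad=-\frac{a_k^2}{m^2}\|g_k-\bar g_k\|^2+\frac{2\beta_k}m\ip{e_k}{g_k}
\le\frac{a_k^2}{m^2}\Big(2M\|g_k\|-\frac13\|g_k\|^2\Big).
\end{align*}
Sum over $k\le t$, and use $\varepsilon_0'=\varepsilon_0$, $\varepsilon_k'\ge\varepsilon_k-M\|\bar e_k\|$ and \eqref{ebar}. This yields
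\[
\varTheta_t+\frac2m\sum_{k=1}^t\beta_k\varepsilon_{k-1}\le\varTheta_0+\sum_{k=1}^t\frac{a_k^2}{m^2}\Big(4M\|g_k\|-\frac13\|g_k\|^2\Big).
\]
Since $4M\|g_k\|\le\frac16\|g_k\|^2+24M^2$, the left side of \eqref{epoch} is at most $\varTheta_0+qM^2$. Every $\varepsilon_k$ is nonnegative, so maximizing over $t$ gives $M^2\le\varTheta_0+qM^2$. Hence $\varTheta_0+qM^2\le\varTheta_0/(1-q)$.
\end{proof}

\begin{theorem}\label{T3}
Let $K\ge0$ and $0<a_1\le\dots\le a_N$. The Restarted PPA makes at most $K$ restarts and returns $\widehat g\in F\widehat x$ with
\[
\|\widehat g\|\le2^{13}\,\frac RA\Big(\frac AB\Big)^{2^{-K}}.
\]
If the steps are exact, the same bound holds for the last iterate.
\end{theorem}
\begin{proof}
With a single epoch, Lemma \ref{A1} gives $\|\widehat g\|\le\sqrt3R/B$. This settles the cases $K=0$ and $B>A/8$. Assume from now on that $K\ge1$ and $B\le A/8$.

We first check the schedule. Since $A\rho^{-2^K}=B$, we have $E\le K+1$. Every step is at most $B$, so $L_j\le2^{-j-2}A+B$ for $j<E$. Moreover $B<4^{-j-2}A$ for $2\le j<E$. The first $E-1$ epochs therefore use steps of total size at most
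\[
\frac A4+\frac A8+\sum_{j\ge2}4^{-j-2}A<\frac A2 .
\]
So the last epoch has $L_E>A/2$. Let $B_j^2$ be the sum of the squared steps of epoch $j$. The last epoch contains the largest steps, so $B_E^2/L_E\ge B^2/A$, and thus $B_E^2\ge B^2/2$.

For $2\le j\le E$, let $\varTheta^{(j)}$ be the potential \eqref{pot} at the start of epoch $j$, and let $q_j=24B_j^2/m_j^2$. As $m_j\ge7B$, we have $\sum_jq_j\le24/49$ and $\prod_j(1-q_j)^{-1}\le2$. By Lemma \ref{A1} and $L_1\ge A/8$, the first triple has $\|\bar g\|\le16R/A$ and $\varepsilon\le36R^2/A$. Since $m_2\ge A/(256\rho^2)$,
\[
\varTheta^{(2)}\le256\cdot73\,\rho^2R^2/A^2 .
\]

Now let $2\le j<E$. In epoch $j$ we have $a_k\le m_j$, so $\sum_k\beta_k\ge L_j/(2m_j)$. By Lemma \ref{L1}, the triple passed on satisfies
\[
\|\bar g\|^2\le\frac{\varTheta^{(j)}}{1-q_j},\qquad \varepsilon\le\frac{m_j^2}{L_j}\cdot\frac{\varTheta^{(j)}}{1-q_j}.
\]
Here $m_j=4^{-j-2}A\rho^{-2^{j-1}}$, $m_{j+1}\ge4^{-j-3}A\rho^{-2^j}$ and $L_j\ge2^{-j-2}A$. Consequently
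\[
\varTheta^{(j+1)}\le\Big(1+\frac{2m_j^2}{L_jm_{j+1}}\Big)\frac{\varTheta^{(j)}}{1-q_j}\le(1+2^{1-j})\frac{\varTheta^{(j)}}{1-q_j}.
\]
Since $\prod_{j\ge2}(1+2^{1-j})\le \mathrm e$, we obtain $\varTheta^{(E)}/(1-q_E)\le2\mathrm e\,\varTheta^{(2)}$. Finally, Lemma \ref{L1} in the last epoch gives
\[
\|\widehat g\|^2\le\frac{6m_E^2}{B_E^2}\cdot\frac{\varTheta^{(E)}}{1-q_E}\le588\cdot2\mathrm e\cdot256\cdot73\,\frac{\rho^2R^2}{A^2}\le2^{26}\frac{\rho^2R^2}{A^2}.
\]
For exact steps, $\|g_k\|$ is nonincreasing within an epoch by Lemma \ref{A2}.
\end{proof}

\begin{rem}
Let $F=F_1+F_2$, where $F_1$ is monotone and $L$-Lipschitz on $\HH$ and $F_2$ is maximally monotone. With $a_k\equiv a=1/(2L)$, Tseng's step \cite{Tse}
\[
x_k=J_{aF_2}(y_{k-1}-aF_1y_{k-1}),\qquad g_k=\frac{y_{k-1}-x_k}a+F_1x_k-F_1y_{k-1}
\]
satisfies \eqref{step}. For $F_2=0$ it is the extragradient step. With $K$ restarts, both methods therefore reach $\|\widehat g\|\le2^{14}LR\,N^{-1+2^{-K-1}}$.
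\end{rem}

\section{Optimality of the Restarted PPA}
We now show that the exponent $2^{-K}$ cannot be improved. The steps need not be monotone here. In this section only, $A$ and $B$ are computed from $\max\{a_k,\lambda\}$ in place of $a_k$. This changes nothing when all $a_k\ge\lambda$, and it changes only constants when $\lambda$ is fixed and the steps are bounded away from zero, as in \cite{ZLX}. With this convention,
\begin{equation}\label{conv}
\sum_ka_k\le A,\qquad\sum_ka_k(a_k+2\lambda)\le3B^2,\qquad\lambda A\le B^2,\qquad\lambda+\sum_k(a_k+\lambda)\le3A .
\end{equation}

The hard operator is a chain of slowly damped rotations. Their radii $r_j$ decrease and their frequencies $\omega_j$ increase, while the speed $\omega_jr_j$ stays the same. An epoch stays away from the common center of the rotations revealed so far. A restart may jump to that center, but the damping leaves enough slack in the monotonicity inequalities to hide the next rotation there.

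Put $\rho=(A/B)^{2^{-K}}$ and assume for now that $\rho\ge2^{12}$. For $1\le j\le K+2$, define
\[
\kappa=\frac1{4A},\quad\omega_j=2^{-3j-9}\kappa\rho^{2^{j-1}},\quad\eta=\frac{\omega_1R}2,\quad r_j=\frac\eta{\omega_j},\quad\mu_j=2^{-j}\kappa,\quad\delta_j=2^{-j-2}.
\]
Then $\omega_1\ge\kappa$ and $\omega_{j+1}=2^{3j+6}\omega_j^2/\kappa\ge2^9\omega_j$. Hence $r_j$ decreases, $\sum_jr_j^2\le R^2$, and
\begin{equation}\label{key}
\mu_{j+1}\delta_j^2r_j^2=2\omega_{j+1}r_{j+1}^2 .
\end{equation}
Also $\omega_{K+1}\le1/(4B)$ and $\omega_{K+2}\le A/(4B^2)\le1/(4\lambda)$. In particular $\kappa/2+\lambda\omega_j^2\le\omega_j$, so there are $\zeta_j\in\C$ with
\[
|\zeta_j|=\omega_j,\qquad\re\zeta_j=\kappa/2+\lambda\omega_j^2 .
\]
We have $|1+a_k\zeta_j|^2=1+a_k\kappa+a_k(a_k+2\lambda)\omega_j^2$. For $j\le K+1$ this gives, with \eqref{conv},
\begin{equation}\label{theta}
|1+a_k\zeta_j|\le1+\theta_k,\qquad\theta_k:=\frac{a_k}{8A}+\frac{a_k(a_k+2\lambda)}{32B^2},\qquad\sum_k\theta_k\le\frac14 .
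\end{equation}

Regard $\C^j$ as a real Hilbert space. Put $Z_j=\operatorname{diag}(\zeta_1,\dots,\zeta_j)$ and $\nu_j(\xi)=\max_{i\le j}|\xi_i|/r_i$. For $0<b\le1$, call a map $G:\C^j\to\C^j$ \emph{$(j,b)$-admissible} if $G=Z_j$ on $\{\nu_j\le b\}$ and
\begin{equation}\label{class}
\ip{G\xi-G\xi'}{\xi-\xi'}\ge\lambda\|G\xi-G\xi'\|^2+\mu_j\|\xi-\xi'\|^2\qquad\text{for all }\xi,\xi' .
\end{equation}
The map $Z_j$ satisfies \eqref{class}, because $\mu_j\le\kappa/2$.

\begin{lemma}\label{L2}
Let $G$ be $(j,b)$-admissible.
\begin{itemize}
\item[\textnormal{(1)}] If $\nu_j(\xi)\ge b$, then $\|G\xi\|\ge b\eta$.
\item[\textnormal{(2)}] If $j\le K+1$ and $\xi^+=J_{a_kG}(\xi)$, then $\min\{b,\nu_j(\xi^+)\}\ge\min\{b,\nu_j(\xi)\}-\theta_k$.
\item[\textnormal{(3)}] If $j\le K+1$ and $\delta_j<c\le b$, there is a $(j+1,c-\delta_j)$-admissible map $G'$ such that $G'(\xi,r_{j+1})=(G\xi,0)$ whenever $\nu_j(\xi)\ge c$.
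\end{itemize}
\end{lemma}
\begin{proof}
Proof of (1). The curve $u(s)=J_{sG}(\xi)$, $s\ge0$, is continuous and starts at $\xi$. It tends to $0$, because $G0=0$ and $G$ is strongly monotone. So $\nu_j(u(s))=b$ for some $s$. At that point $Gu(s)=Z_ju(s)$ has a coordinate of modulus $\omega_ibr_i=b\eta$. By Lemma \ref{A2}, $\|G\xi\|\ge\|Gu(s)\|$.

\smallskip\noindent Proof of (2). There is nothing to prove if $\nu_j(\xi^+)\ge b$. Otherwise $\xi=(I+a_kZ_j)\xi^+$, and \eqref{theta} gives $\nu_j(\xi)\le(1+\theta_k)\nu_j(\xi^+)\le\nu_j(\xi^+)+\theta_k$.

\smallskip\noindent Proof of (3). Write $r,\omega,\zeta,\mu$ for the quantities with index $j+1$. Consider the disjoint subsets
\[
U=\{(\xi,r):\nu_j(\xi)\ge c\},\qquad V=\{\nu_{j+1}\le c-\delta_j\}
\]
of $\C^{j+1}$. Define $G'(\xi,r)=(G\xi,0)$ on $U$ and $G'=Z_{j+1}$ on $V$. Inequality \eqref{class} with constant $\mu$ holds for two points of $U$ and for two points of $V$.

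Now take $(\xi,r)\in U$ and $(\xi',z)\in V$. Then $G'(\xi',z)=(G\xi',\zeta z)$ and $|z|\le r$. Some coordinate $i\le j$ has $|\xi_i|-|\xi_i'|\ge\delta_jr_i$, so $\|\xi-\xi'\|\ge\delta_jr_j$. Apply \eqref{class} for $G$ and note that $\mu_j-\mu=\mu$. The left side minus the right side of the inequality required for $G'$ is then at least
\begin{align*}
&\mu\delta_j^2r_j^2+\re\big(\zeta z\,\overline{(z-r)}\big)-\lambda\omega^2|z|^2-\mu|z-r|^2\\
&\qquad=\mu\delta_j^2r_j^2+\frac\kappa2|z|^2-r\re(\zeta z)-\mu|z-r|^2
\ \ge\ \mu\delta_j^2r_j^2-(\omega+4\mu)r^2 .
\end{align*}
This is nonnegative by \eqref{key}, since $4\mu\le\kappa\le\omega$.

Inequality \eqref{class} with constant $\mu$ says exactly that $I-2\lambda G'$ is Lipschitz with constant $\sqrt{1-4\lambda\mu}$; here $4\lambda\mu\le\lambda\kappa\le1/4$. By the Kirszbraun--Valentine theorem \cite{Val}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extending $I-2\lambda G'$ from $U\cup V$ gives the required map.
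\end{proof}

\begin{theorem}\label{T4}
Let $\dim\HH=\infty$, $\lambda>0$, $K\ge0$ and $a_1,\dots,a_N>0$. For every PPA with $K$ restarts there is a maximally monotone $T$ with a unique zero $x_*$, $\|x_0-x_*\|\le R$, such that the output of the method for $F=T_\lambda$ satisfies
\[
\|T_\lambda(\widehat x)\|\ge2^{-16}\,\frac RA\Big(\frac AB\Big)^{2^{-K}}.
\]
\end{theorem}
\begin{proof}
If $\rho<2^{12}$, then Lemma \ref{A3} and \eqref{conv} give the lower bound $R/(3A)$, which is enough. Assume that $\rho\ge2^{12}$, and translate so that $x_0=0$.

We choose mutually orthogonal planes $\Pi_1,\Pi_2,\dots\subset\HH$, each identified with $\C$, and $(j,b_j)$-admissible maps $G_j$. Given these up to index $j$, write $x\in\HH$ as $(z,w)$, where $z\in\C^j=\Pi_1\oplus\dots\oplus\Pi_j$ and $w$ is orthogonal to these planes. Put
\[
\xi^j(x)=z+(r_1,\dots,r_j),\qquad F_j(x)=\big(G_j(\xi^j(x)),\,w/\lambda\big).
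\]
The map $F_j$ is $\lambda$-cocoercive, so it equals $T_\lambda$ for some maximally monotone $T$. Its only zero is $(-(r_1,\dots,r_j),0)$, which has norm at most $R$. Note that
\begin{equation}\label{perp}
x\perp\Pi_j\quad\Longrightarrow\quad\nu_j(\xi^j(x))\ge1 .
\end{equation}

Let $s_j$ be the point that the method selects after $j-1$ epochs. It is either the start of epoch $j$ or the output. We maintain the following property: when the method is run on $F_j$, the point $s_j$ and all iterates $x_k$ of the first $j-1$ epochs are orthogonal to $\Pi_j$. Since $s_1=0$, this holds for $j=1$ with any plane $\Pi_1$, with $G_1=Z_1$ and with $b_1=1$.

Suppose that the property holds for $j$ and that $s_j$ is not the output. Then $j\le K+1$. Run epoch $j$ on $F_j$, and let $s_{j+1}$ be the point selected next. Put $c_j=b_j-\sum\theta_k$, where the sum is over the steps of epoch $j$, and put $b_{j+1}=c_j-\delta_j$. By \eqref{theta},
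\[
b_{j+1}\ge1-\sum_{k=1}^N\theta_k-\sum_{i\ge1}\delta_i\ge\frac12 .
\]
In the coordinates $\xi^j$, the resolvent of $F_j$ acts as the resolvent of $G_j$. By \eqref{perp} for $s_j$ and Lemma \ref{L2}(2), all iterates of epoch $j$ satisfy $\nu_j(\xi^j(x_k))\ge c_j$. The earlier iterates satisfy the same bound by \eqref{perp}.

Choose $\Pi_{j+1}$ orthogonal to $\Pi_1,\dots,\Pi_j$, to $s_{j+1}$ and to all iterates so far. Let $G_{j+1}$ be given by Lemma \ref{L2}(3) with $c=c_j$. For every iterate so far we have $\xi^{j+1}(x_k)=(\xi^j(x_k),r_{j+1})$, and hence $F_{j+1}(x_k)=F_j(x_k)$. The equation $x_k+a_kF(x_k)=y_{k-1}$ determines $x_k$, and the method is deterministic. So on $F_{j+1}$ it produces the same first $j$ epochs and the same $s_{j+1}$. This is the property for $j+1$.

For some $j\le K+2$, the point $s_j$ is the output $\widehat x$. By \eqref{perp} and Lemma \ref{L2}(1),
\[
\|F_j(\widehat x)\|\ge b_j\eta\ge\eta/2=2^{-16}\rho R/A .\qedhere
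\]
\end{proof}

\begin{corollary}\label{cor}
Let $\dim\HH=\infty$ and $0<\lambda\le a_1\le\dots\le a_N$. Let $\mathcal E_K$ be the infimum, over all PPAs with $K$ restarts for $F=T_\lambda$, of the worst-case value of $\|T_\lambda(\widehat x)\|$. Then, for every $K\ge0$,
\[
2^{-16}\,\frac RA\Big(\frac AB\Big)^{2^{-K}}\le\mathcal E_K\le2^{13}\,\frac RA\Big(\frac AB\Big)^{2^{-K}}.
\]
Suppose that $A/B\ge2$. Then $K\ge\log_2\log_2(A/B)$ implies $\mathcal E_K\le2^{14}R/A$. Conversely, $\mathcal E_K\le CR/A$ with $C\ge1$ implies $K\ge\log_2\log_2(A/B)-\log_2(16+\log_2C)$.
\end{corollary}
\begin{proof}
With exact steps, the Restarted PPA is a method in the sense of Definition \ref{def}. Combine Theorems \ref{T3} and \ref{T4}, and take logarithms twice for the last two statements.
\end{proof}

\begin{rem}
The sublinear regime of \cite{ZLX} has $a_k\asymp k^{p-1}$. There $A/B\asymp\sqrt N$, so $\log_2\log_2N+O(1)$ restarts are needed for every $p\ge1$. In the linear regime the steps grow geometrically, $A/B$ is bounded, and no restart is needed.
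\end{rem}

\begin{rem}
For $K=0$, Theorem \ref{T4} says that no averaging or extrapolation of a single PPA orbit improves on its last iterate by more than a constant factor in the worst case. Since $T_\lambda$ is itself maximally monotone, the theorem also covers the classical PPA, with the residual $\operatorname{dist}(0,T\widehat x)$. When $\rho\ge2^{12}$, all iterates in the proof lie in the span of the planes $\Pi_j$ and the points $s_j$, so $\dim\HH\ge3K+6$ is enough.
\end{rem}

\section{Conclusion}
The PPA and the Contracting PPA are the two ends of a scale indexed by the number $K$ of restarts. For nondecreasing steps the optimal residual is of order $(R/A)(A/B)^{2^{-K}}$, so each restart replaces the remaining loss by its square root. The first restart can be taken from the ordinary ergodic average, and about $\log_2\log_2(A/B)$ restarts give full acceleration. We have not optimized the absolute constants in Theorems \ref{T3} and \ref{T4}. Our lower bound concerns deterministic methods with exact steps, and we leave open whether it extends to randomized restarts and to the extragradient method.

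\appendix
\section{Some auxiliary results}
The first lemma collects estimates of the type found in \cite{MS}. We include the proof to fix the constants.

\begin{lemma}\label{A1}
Run \eqref{step} for $n$ steps from $y_0$, where $0\in Fx_*$ and $\|y_0-x_*\|\le R$. Let $(\bar x,\bar g,\varepsilon)$ be the ergodic triple. Then
\[
\sum_{k=1}^na_k^2\|g_k\|^2\le3R^2,\qquad\|\bar g\|\le\frac{2R}{A_n},\qquad\varepsilon\le\frac{9R^2}{2A_n}.
\]
For exact steps, $\varepsilon\le2R^2/A_n$.
\end{lemma}
\begin{proof}
For every $u\in\HH$, \eqref{err} gives
\begin{equation}\label{fejer}
\|y_{k-1}-u\|^2-\|y_k-u\|^2=2a_k\ip{g_k}{y_k-u}+a_k^2\|g_k\|^2\ge2a_k\ip{g_k}{x_k-u}+\tfrac13a_k^2\|g_k\|^2 .
\end{equation}
With $u=x_*$ we get $\|y_k-x_*\|^2+\frac13\sum_{i\le k}a_i^2\|g_i\|^2\le R^2$. This proves the first bound, and also the second, because $\bar g=(y_0-y_n)/A_n$. By the Cauchy--Schwarz inequality it also gives $\|x_k-x_*\|\le\|y_k-x_*\|+a_k\|g_k\|\le2R$. For exact steps, $\|x_k-x_*\|\le R$. Summing \eqref{fejer} with $u=\bar x$ yields $2A_n\varepsilon\le\|y_0-\bar x\|^2$. This is at most $9R^2$ in general and at most $4R^2$ for exact steps.
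\end{proof}

\begin{lemma}\label{A2}
In \eqref{PPA}, $\|g_k\|\le\|v\|$ for every $v\in Fx_{k-1}$. In particular, $\|g_k\|$ is nonincreasing. Moreover, $\|g_N\|\le\|v\|+\|x_0-u\|/B$ whenever $v\in Fu$.
\end{lemma}
\begin{proof}
The first claim follows from $0\le\ip{v-g_k}{x_{k-1}-x_k}=a_k\ip{v-g_k}{g_k}$. For the last, let $g_k'$ be the residuals of \eqref{PPA} started at $u$. Then $\|g_k'\|\le\|v\|$. Resolvents are firmly nonexpansive, so $\sum_ka_k^2\|g_k-g_k'\|^2\le\|x_0-u\|^2$. By Minkowski's inequality,
\[
B\|g_N\|\le\Big(\sum_ka_k^2\|g_k\|^2\Big)^{1/2}\le B\|v\|+\|x_0-u\| .\qedhere
\]
\end{proof}

The last lemma is a variable-step version of the lower bound of Park and Ryu \cite{PR}.

\begin{lemma}\label{A3}
Let $\dim\HH=\infty$ and $\Gamma=\lambda+\sum_{k=1}^N(a_k+\lambda)$. For every PPA with any number of restarts there is a maximally monotone $T$ with a unique zero $x_*$, $\|x_0-x_*\|=R$, such that the output for $F=T_\lambda$ satisfies $\|T_\lambda(\widehat x)\|\ge R/\Gamma$.
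\end{lemma}
\begin{proof}
Let $x_0=0$, $\gamma_k=a_k+\lambda$ for $k\le N$, $\gamma_{N+1}=\lambda$ and $y_N=\widehat x$. Step $k$ returns $y_{k-1}-a_kT_{\gamma_k}(y_{k-1})$, and we must bound $T_{\gamma_{N+1}}(y_N)$ from below. For orthonormal vectors $f_1,\dots,f_{N+1}$, put
\[
Sg=\sum_{i,j}\operatorname{sign}(i-j)\sqrt{\gamma_i\gamma_j}\,\ip g{f_j}f_i,\qquad x_*=-\frac R{\sqrt\Gamma}\sum_i\sqrt{\gamma_i}f_i .
\]
The operator $S$ is skew. Define $T$ by $T^{-1}g=x_*+Sg$. Then $T$ is maximally monotone, its only zero is $x_*$, and $T_\gamma(y)=(\gamma I+S)^{-1}(y-x_*)$.

Let $y\perp f_k,\dots,f_{N+1}$, and consider $(\gamma_kI+S)g=y-x_*$ in the coordinates $g^i=\ip g{f_i}$. Set $g^i=0$ for $i>k$ and solve the first $k$ equations, whose matrix is invertible. Equation $k$ then reads
\begin{equation}\label{row}
\sum_{j\le k}\sqrt{\gamma_j}\,g^j=R/\sqrt\Gamma ,
\end{equation}
and every equation $i>k$ reduces to \eqref{row} too. The component of $g$ orthogonal to all the $f_i$ is $(y-\sum_{i<k}\ip y{f_i}f_i)/\gamma_k$. So $T_{\gamma_k}(y)$ is determined by $y$ and $f_1,\dots,f_k$, and its norm is at least $R/\Gamma$ by \eqref{row} and the Cauchy--Schwarz inequality. We may therefore choose each $f_k$ during the run, orthogonal to $y_0,\dots,y_{k-1}$ and to $f_1,\dots,f_{k-1}$. The case $k=N+1$ gives the claim.
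\end{proof}

\end{document}
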